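# Rank consistency of the Bayesian tensor estimator: A square-root threshold and a cubic price in the convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian tensor estimator with Gaussian factors and a prior on the CP-rank adapts to the unknown rank $d$. For tensors of side length $M$ and fixed order, its predictive error is $dM/n$ up to logarithmic factors. We determine how far this adaptivity can be strengthened to recovery of the rank. The posterior recovers the rank of every tensor when $d$ is below a constant multiple of $\sqrt M$, and this order is sharp. Above it, we construct tensors with a unique, nondegenerate decomposition whose true rank has posterior probability tending to zero. The rank can even be overestimated by a constant factor. A rank prior that depends on the sample size restores consistency, but every such prior raises the worst-case predictive error to order $d^3\log n/n$. This lower bound is attained.

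## 1 Introduction

A CP model writes a multiway array as a sum of rank-one components. The number of components controls how well the array can be estimated. It is also of interest in itself, because the components are often interpreted as latent sources. One attraction of Bayesian tensor methods is that they infer this number along with the factors (Rai et al., 2014; Zhao et al., 2015).

Suzuki (2014, 2015) analyzed the basic method of this kind, which combines Gaussian factors with an exponentially decaying prior on the rank. He showed that it predicts almost as well as if the rank were known. He attributed this to the posterior estimating the rank appropriately, although his theorems concern only prediction. For matrices the posterior does recover the rank (Aoyagi and Watanabe, 2005).

We ask whether rank recovery can be added to Suzuki's guarantee for tensors, if necessary after changing the prior on the rank. For $M\times\dots\times M$ tensors of fixed order $K\ge3$ and rank at most $d\le M$, this is possible exactly when $d=O(\sqrt M)$. Above that threshold, the best worst-case accuracy among rank priors that recover the rank is
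$$
\mathrm E\|\hat A-A^*\|_n^2\ \asymp\ \frac{d^3\log n}{n}\qquad(n\to\infty).
$$
This exceeds $dM\log n/n$ by the factor $d^2/M$. Our negative results have the following features.

- They hold for well-conditioned designs, including uniform tensor completion.
- The lower bound covers every rank prior, with arbitrary dependence on $n$, and applies to the posterior mean itself.
- Inconsistency occurs at identifiable tensors that have far fewer parameters than entries.

The mechanism is as follows. An additional component brings about $KM$ new parameters. However, if $q$ components agree in all but two modes, they can be mixed by any invertible $q\times q$ matrix, so about $q^2$ parameters are left unconstrained by the data. Using quadrature rules, we construct tensors for which one additional component makes such a group of size $q\approx d/5$ possible. When $d^2\gg KM$, the longer decomposition has the larger marginal likelihood.

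## 2 Problem Settings

Let $K\ge3$ and $A^*\in(\mathbb R^M)^{\otimes K}$. The data $D_n=\{(Y_i,X_i)\}_{i=1}^n$ satisfy
$$
Y_i=\langle A^*,X_i\rangle+\epsilon_i,
$$
with fixed inputs $X_i$ and independent $N(0,1)$ noise. We write $\|A\|_n^2=n^{-1}\sum_i\langle X_i,A\rangle^2$, with inner product $\langle\cdot,\cdot\rangle_n$, and $\|A\|_2$ for the Frobenius norm.

Let $\boldsymbol U=(U^{(1)},\dots,U^{(K)})$, where $U^{(k)}\in\mathbb R^{j\times M}$ has rows $u_r^{(k)}$, and put
$$
A_{\boldsymbol U}=\sum_{r=1}^j u_r^{(1)}\otimes\dots\otimes u_r^{(K)}.
$$
If $A_{\boldsymbol U}=A$, we call $\boldsymbol U$ a *decomposition* of $A$ of length $j$. Its *Jacobian rank* is the rank of the derivative of $\boldsymbol U\mapsto A_{\boldsymbol U}$ at that point.

The CP-rank of $A$ is the least length of a decomposition. The max-norm $\|A\|_{\max,2}$ is the minimum of $\max_{k,i}\|U^{(k)}_{:,i}\|_2$ over decompositions of that length. We set
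$$
N=M^K,\qquad S=K(M-1)+1,
$$
so that $S$ is the dimension of the manifold of rank-one tensors.

**Example 1 (Uniform tensor completion).** Each $X_i$ is the indicator of a uniformly chosen entry, and we condition on the inputs. Almost surely, the quadratic form $\|\cdot\|_n^2$ converges to the out-of-sample loss $\|\cdot\|_2^2/N$.

## 3 Bayesian tensor estimator

The prior first draws $d'\in\{1,\dots,d_{\max}\}$ from a distribution $\pi_n$, where $d_{\max}>M$. Given $d'=j$, all entries of $\boldsymbol U$ are independent $N(0,\sigma_{\mathrm p}^2/j)$. Let $\mu_j$ be the resulting law of $A_{\boldsymbol U}$. Suzuki (2014) takes $\pi_n(j)\propto\xi^{jKM}$ with $0<\xi<1$. We allow any sequence $(\pi_n)$.

The marginal likelihood of length $j$, divided by the likelihood of $A^*$, is
$$
Z_j(A^*)=\int\exp\Big\{\sum_i\epsilon_i\langle X_i,A-A^*\rangle-\frac n2\|A-A^*\|_n^2\Big\}\,\mu_j(\mathrm dA).
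$$
Thus $\Pi(d'=j\mid D_n)\propto\pi_n(j)Z_j(A^*)$. The estimator is the posterior mean $\hat A=\int A\,\Pi(\mathrm dA\mid D_n)$. In all limits, $K,M,d_{\max},\sigma_{\mathrm p}$ are fixed.

**Definition 1.** The sequence $(\pi_n)$ is *rank consistent up to $d$* if
$$
\Pi(d'=\operatorname{rank}A^*\mid D_n)\to1
$$
in probability for every $A^*$ with $1\le\operatorname{rank}A^*\le d$.

## 4 Rank consistency and convergence rate analysis

Recovering the rank requires an informative design. We use the following condition, which holds almost surely in Example 1.

**Assumption 1.** For all sufficiently large $n$ and all $A$,
$$
\frac{\|A\|_2^2}{2N}\le\|A\|_n^2\le\frac{2\|A\|_2^2}{N}.
$$

The posterior on the rank is governed by the prior mass of small balls. Define $\mu_j(A,\delta)=\mu_j\{B:\|B-A\|_2\le\delta\}$ and
$$
\underline\rho_j(A)=\liminf_{\delta\to0}\frac{\log\mu_j(A,\delta)}{\log\delta},\qquad
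\overline\rho_j(A)=\limsup_{\delta\to0}\frac{\log\mu_j(A,\delta)}{\log\delta}.
$$

Let $\chi\sim\chi^2_N$ be the squared norm of the projection of the noise onto the range of the design. Then $|\sum_i\epsilon_i\langle X_i,B\rangle|\le\sqrt{n\chi}\,\|B\|_n$ for all $B$. Under Assumption 1 this gives
$$
\begin{aligned}
e^{-\chi/2-1}\mu_j(A^*,n^{-1/2})\le Z_j(A^*)
&\le e^{\chi}\int e^{-n\|A-A^*\|_2^2/(8N)}\mu_j(\mathrm dA)\\
&\le e^\chi\sum_{t\ge1}e^{-(t-1)^2/(8N)}\mu_j(A^*,tn^{-1/2}).
\end{aligned}\tag{1}
$$
Hence, for fixed $A^*$,
$$
n^{-\overline\rho_j(A^*)/2-o_p(1)}\le Z_j(A^*)\le n^{-\underline\rho_j(A^*)/2+o_p(1)}.\tag{2}
$$
If $\underline\rho_j(A^*)=\infty$, then $Z_j(A^*)$ decays faster than every power of $n$.

**Lemma 1.**

(a) If the length-$j$ decompositions of $A$ contain a smooth submanifold of codimension $\rho$, then $\mu_j(A,\delta)\ge c\delta^\rho$ for some $c>0$ and all $\delta\le1$. For $j=\operatorname{rank}A$, one may take $\rho=jS$.

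(b) If every length-$j$ decomposition of $A$ has Jacobian rank at least $\rho$, then $\underline\rho_j(A)\ge\rho$. For $j<\operatorname{rank}A$, we have $\underline\rho_j(A)=\infty$.

(c) If $1\le d=\operatorname{rank}A\le M$ and $j>d$, then $\underline\rho_j(A)\ge(M-d)(Kd+1)$.

The proof is in Appendix A. The lemma needs no genericity assumption. In particular, it covers tensors that are limits of tensors of lower rank.

### 4.1 Tensors from quadrature rules

Let $\mathcal P_k$ be the space of real forms of degree $k$ in $(x,y)$, and let $\mathcal P_k(F)=F\otimes\mathcal P_k$ for a vector space $F$. We write $p(t)=p(t,1)$ and $p(\infty)=p(1,0)$. A product of spaces of forms means the span of the products of their elements.

Choose integers $q\ge2$, $m\ge4q$ and $J\ge1$. Put $\nu=m+q$, and suppose that $d=J\nu\le M$. Take pairwise distinct real numbers $s_1,\dots,s_{\nu+1}$ and $t_{ir}$, for $i\le J$ and $r\le\nu$.

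Evaluations at $2\nu+1$ distinct points satisfy a linear relation on $\mathcal P_{2\nu-1}$ in which every coefficient is nonzero. Therefore there are nonzero weights such that
$$
L_i(p):=\sum_{r=1}^{\nu}\omega_{ir}\,p(t_{ir})=\sum_{r=1}^{\nu+1}\tilde\omega_{ir}\,p(s_r),\qquad p\in\mathcal P_{2\nu-1}.\tag{3}
$$
Set
$$
f=\prod_{r=1}^q(x-s_ry),\qquad \mathcal U=\mathbb Ry^{2q}+f\mathcal P_q\subset\mathcal P_{2q}.
$$
Evaluation at each of $s_1,\dots,s_q$ gives the same functional on $\mathcal U$, which we call $a_0$. Define the trilinear form
$$
T(u,v,w)=\sum_{i=1}^JL_i(uv_iw_i),\qquad (u,v,w)\in\mathcal U\times\mathcal P_{m-1}(\mathbb R^J)\times\mathcal P_m(\mathbb R^J).
$$
Its dimensions $q+2$, $Jm$ and $J(m+1)$ are at most $M$. Choose bases, pad with zeros, and put $A^\circ=T\otimes e_1^{\otimes(K-3)}$.

The two rules in (3) give decompositions of $A^\circ$ of lengths $d$ and $d+J$. In the longer one, $Jq$ terms share the first factor $a_0$.

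**Proposition 1.** The tensor $A^\circ$ has CP-rank $d$. If $J=1$, its shortest decomposition is unique up to order and scaling. There is a constant $C_0=C_0(q,m)\ge1$ such that, for every $\Delta\ge0$, every decomposition of length $d+\Delta$ has Jacobian rank at least $dS-C_0\Delta S$. Moreover,
$$
\underline\rho_{d+\Delta}(A^\circ)\ge dS-C_0\Delta S,\qquad
\overline\rho_{d+J}(A^\circ)\le(d+J)S-Jq(Jq-1).\tag{4}
$$

The proof is in Appendix B. The conclusions are invariant under rescaling of $A^\circ$, so a bound on the max-norm does not exclude these tensors.

### 4.2 Rank consistency

We first consider rank priors that do not depend on $n$. For $10\le d\le M$, let
$$
g_d=\lfloor d/5\rfloor\big(\lfloor d/5\rfloor-1\big)-S.
$$

**Theorem 1.** Suppose Assumption 1 holds and $\pi_n=\pi$, with all weights positive.

(i) If $d\le\sqrt{M/K}$, then $\pi$ is rank consistent up to $d$.

(ii) If $5\sqrt{KM}+10\le d\le M$, then $g_d>0$, and there is a tensor of rank $d$ for which
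$$
\Pi(d'\le d\mid D_n)\le n^{-g_d/2+o_p(1)}\to0.
$$
Its shortest decomposition is unique and has the maximal Jacobian rank $dS$.

For example, take $K=3$ and $M=d=100$. The tensor has $10^6$ entries, and its prior-mass exponent at the true rank is $29800$. At length $101$ the exponent is at most $29718$. The posterior odds in favor of the wrong rank therefore grow at least as fast as $n^{41-o_p(1)}$.

The error need not be confined to one component.

**Theorem 2.** For each $K\ge3$ there is $c_K>0$ with the following property. In the setting of Theorem 1, for every sufficiently large $M$, some tensor of rank $d\in[M/4,M/2]$ satisfies
$$
\Pi\big(d'\le(1+c_K)d\mid D_n\big)\to0\quad\text{in probability}.
$$

Both theorems are proved in Appendix C.

### 4.3 Predictive accuracy under rank consistency

A natural remedy is to strengthen the rank penalty as $n$ grows. We now determine its cost. Let
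$$
\mathcal R_n(d)=\sup\big\{\mathrm E\|\hat A-A^*\|_n^2:\ \operatorname{rank}A^*\le d,\ \|A^*\|_{\max,2}\le1\big\}.
$$

**Theorem 3.** Suppose Assumption 1 holds.

(i) There is a universal constant $c>0$ such that, if $100\sqrt{KM}\le d\le M$, every sequence $(\pi_n)$ that is rank consistent up to $d$ satisfies
$$
\liminf_{n\to\infty}\frac n{\log n}\,\mathcal R_n(d)\ge c\,d^3.
$$

(ii) The sequence $\pi_n(j)\propto n^{-Kj^3}$ is rank consistent up to $M$. For every $d\le M$, it satisfies
$$
\limsup_{n\to\infty}\frac n{\log n}\,\mathcal R_n(d)\le4Kd^3+2KMd.
$$

The proof is in Appendix D. Both bounds also hold for the posterior average of $\|A-A^*\|_n^2$, which is the quantity studied by Suzuki (2014).

For fixed $K$, rank consistency is therefore compatible with the rate $dM\log n/n$ if and only if $d=O(\sqrt M)$. When $K=3$ and $d\asymp M$, the lower bound has order $M^3\log n/n$, so the advantage of low rank is lost altogether.

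This conflict comes from the posterior and is not inherent in the estimation problem. Let $\tilde A$ be the unrestricted least squares estimator. Choose a shortest $\boldsymbol U$ with $\|\boldsymbol U\|\le\log n$ and $n\|A_{\boldsymbol U}-\tilde A\|_n^2\le\log n$, and output $A_{\boldsymbol U}$. If there is none, output $\tilde A$. Since $n\|\tilde A-A^*\|_n^2=\chi$, the risk is at most $2(N+\log n)/n$. The selected length is consistent for the rank, because Lemma 2, applied to $\|A_{\boldsymbol U}-A^*\|_2$, excludes all shorter lengths.

## 5 Related works

The closest statistical results are the predictive bounds of Suzuki (2014, 2015) and, for matrices, of Mai and Alquier (2015). They make no formal claim about rank consistency, and our results do not contradict them.

Marginal likelihoods in singular models are described by learning coefficients (Watanabe, 2009), which correspond to half of our exponents $\rho_j$. Aoyagi and Watanabe (2005) computed them for matrices. For three-way CP models, Yoshida and Watanabe (2023) obtained upper bounds by starting from a true decomposition and adding a cost for surplus components. Deciding which rank is selected also requires lower bounds that cover all decompositions, which Lemma 1 and Proposition 1 provide.

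The singular BIC of Drton and Plummer (2017) uses the learning coefficients at generic points of each submodel. Our tensors are not generic, but Theorem 3 shows that accommodating them harms prediction at other tensors. The tensors that witness its lower bound are diagonal.

Yang (2005) showed that consistent model selection conflicts with the minimax rate in linear regression. The loss there is a factor that diverges with $n$, possibly very slowly, which a logarithm absorbs. The loss in Theorem 3 is a further polynomial factor in the dimensions.

Several of our algebraic tools are known. The skew flattening in Appendix B goes back to Strassen (1983); see Landsberg and Ottaviani (2013). Its use to locate components follows Oeding and Ottaviani (2013) and Kothari et al. (2024). Derksen (2013) used linear relations among points on rational normal curves to produce tensors with two decompositions. Groups of components with a common factor are the block terms of De Lathauwer (2008). What we add is a tensor whose unique shortest decomposition is one term away from a large block term, with a Jacobian bound for all its nearly shortest decompositions.

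## 6 Conclusion and discussions

For fixed order, the rank adaptivity of the Bayesian tensor estimator extends to rank recovery up to ranks of order $\sqrt M$, and no further. Beyond this point every fixed rank prior fails on some identifiable tensor, and the best consistent rank prior has accuracy $d^3\log n/n$.

The two thresholds in Theorem 1 differ by a factor of order $K$, so the dependence on the order is not settled. Our results also let $n\to\infty$ with the dimensions fixed. They exclude stronger guarantees valid for all $n$, but do not determine the sample size at which the wrong rank starts to dominate.

## Appendix A. Proof of Lemma 1

Put $\Lambda=\log(1/\delta)$. The prior probability of $\|\boldsymbol U\|>\Lambda$ decays faster than every power of $\delta$, so we discard this event in (b) and (c). Constants here do not depend on $\delta$, which is taken sufficiently small.

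### A.1 Parts (a) and (b)

The map $\boldsymbol U\mapsto A_{\boldsymbol U}$ is locally Lipschitz, and the prior density is bounded below on compact sets. A tube of radius $c\delta$ around a compact piece of the submanifold therefore proves (a). Rescaling the factors within each term of a shortest decomposition gives a submanifold of dimension $j(K-1)$, whose codimension is $jS$.

For (b), first let $j<\operatorname{rank}A$. Lemma 2 gives $\|A_{\boldsymbol U}-A\|_2\ge\Lambda^{-C}>\delta$ whenever $\|\boldsymbol U\|\le\Lambda$. Hence $\underline\rho_j(A)=\infty$.

Otherwise, we may assume that $\rho$ is a positive integer. Let $\varsigma(\boldsymbol U)$ be the $\rho$-th singular value of the Jacobian. The function $\varsigma(\boldsymbol U)+\|A_{\boldsymbol U}-A\|_2$ is positive, continuous and semialgebraic. By Lemma 2, we have $\varsigma\ge\Lambda^{-C_1}$ on
$$
\mathcal E=\{\boldsymbol U:\|\boldsymbol U\|\le\Lambda,\ \|A_{\boldsymbol U}-A\|_2\le\delta\}.
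$$
The Jacobian is $\Lambda^{C_2}$-Lipschitz on the ball of radius $2\Lambda$. Cover $\mathcal E$ by $\Lambda^{O(1)}$ balls of radius $\frac12\Lambda^{-C_1-C_2}$ with centers in $\mathcal E$.

In each ball, consider slices parallel to the top $\rho$ right singular vectors of the Jacobian at the center. On such a slice,
$$
\|A_{\boldsymbol U}-A_{\boldsymbol U'}\|_2\ge\tfrac12\Lambda^{-C_1}\|\boldsymbol U-\boldsymbol U'\|.
$$
Each slice thus meets $\mathcal E$ in a set of diameter at most $4\delta\Lambda^{C_1}$. Fubini's theorem gives $\operatorname{vol}(\mathcal E)\le\delta^\rho\Lambda^{O(1)}$, which proves (b).

### A.2 Part (c)

By orthogonal invariance, assume that $A$ is supported on $\{1,\dots,d\}^K$, and identify it with this subtensor. Let $V^{(k)}$ consist of the first $d$ columns of $U^{(k)}$, with rows $v_r^{(k)}$.

For $x=(x_1,\dots,x_K)\in(\mathbb R^j)^K$, append $x_k$ as a column to each $V^{(k)}$. Let $\Phi_V(x)$ collect the entries of the resulting tensor that have at least one index equal to $d+1$. Those with only the $k$-th index equal to $d+1$ form the vector $W_k(V)x_k$, where $W_k(V)$ has columns $\bigotimes_{l\ne k}v_r^{(l)}$.

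*Step 1.* If $A_V=A$, then
$$
\operatorname{rank}W_k(V)\ge d.\tag{5}
$$
Indeed, express all columns in terms of a maximal independent subset and collect the mode-$k$ factors. This gives a decomposition of $A$ of length $\operatorname{rank}W_k(V)$.

*Step 2.* Suppose $A_V=A$, and let $E_1,\dots,E_K\subset\mathbb R^j$ be subspaces of codimension $d$. We claim that $\Phi_V$ does not vanish identically on $\prod_kE_k$.

Suppose it does. Choose $k$, $x\in E_k$ and $r$ with $x_r\ne0$. Replace $V^{(k)}$ by $V^{(k)}-x(v_r^{(k)})^\top/x_r$, and call the new collection $\tilde V$. The $r$-th row in mode $k$ is now zero. Also $A_{\tilde V}=A$, because $W_k(V)x=0$.

For $l\ne k$ and $y\in E_l$, the entries of $W_l(\tilde V)y$ are linear combinations of the entries of
$$
W_l(V)y\qquad\text{and}\qquad\sum_s x_sy_s\bigotimes_{i\ne k,l}v_s^{(i)}.
$$
These are entries of $\Phi_V$ at a point of $\prod_kE_k$, so they vanish. By (5), it follows that $\ker W_l(\tilde V)=E_l$.

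The $r$-th column of $W_l(\tilde V)$ is zero, so $e_r\in E_l$ for every $l\ne k$. Repeating the argument with $(l,e_r)$ in place of $(k,x)$ gives $e_r\in E_k$. But the entry of $\Phi_V(e_r,\dots,e_r)$ with all indices equal to $d+1$ is $1$. This contradiction proves the claim.

*Step 3.* Let $\varsigma(V)$ be the minimum over $k$ of the $d$-th singular value of $W_k(V)$. Let
$$
\eta(V)=\min_{P_1,\dots,P_K}\ \max_{\|x\|\le1}\|\Phi_V(P_1x_1,\dots,P_Kx_K)\|,
$$
where the $P_k$ range over orthogonal projections of rank $j-d$. The function $\min(\varsigma,\eta)+\|A_V-A\|_2$ is continuous and semialgebraic, and it is positive by Steps 1 and 2. By Lemma 2, we have $\varsigma(V),\eta(V)\ge\Lambda^{-C}$ whenever $\|V\|\le\Lambda$ and $\|A_V-A\|_2\le\delta$.

Fix such a $V$. Split a Gaussian $x$ as $y+z$, where $y_k$ is the projection of $x_k$ onto the top $d$ right singular vectors of $W_k(V)$. If $\|x\|\le\Lambda$ and $\|\Phi_V(x)\|\le\delta$, then $\|y\|\le\delta\Lambda^{O(1)}$, and consequently $\|\Phi_V(z)\|\le\delta\Lambda^{O(1)}$. The last two events are independent, and the first of them has probability at most $\delta^{Kd}\Lambda^{O(1)}$.

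In orthonormal coordinates for the $z_k$, each entry of $\Phi_V(z)$ has degree at most one in each variable. By the bound on $\eta$, some entry has a coefficient of size at least $\Lambda^{-O(1)}$. Lemma 4 now gives, for every $0<\theta<1$,
$$
P\big(\|x\|\le\Lambda,\ \|\Phi_V(x)\|\le\delta\big)\le\delta^{Kd+\theta}\Lambda^{O(1)}.
$$

If $\|A_{\boldsymbol U}-A\|_2\le\delta$, this event occurs for each of the $M-d$ tuples $x=(U^{(1)}_{:,i},\dots,U^{(K)}_{:,i})$ with $i>d$. These tuples are independent of one another and of $V$. Multiplying the bounds and letting $\theta\uparrow1$ proves (c). ∎

## Appendix B. Proof of Proposition 1

Here $O(\Delta)$ denotes a quantity bounded by $C(q,m)\Delta$. In particular, it is zero when $\Delta=0$.

For a subspace $F\subset\mathbb R^J$, a *nodal term* with node $t$ is a trilinear form
$$
(u,v,w)\mapsto u(t)\,\beta(v(t))\,\gamma(w(t)),\qquad\beta,\gamma\in F^*\setminus\{0\}.
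$$
A family $(t_r,\beta_r)_r$ is *free* if the functionals $v\mapsto\beta_r(v(t_r))$ are independent on $\mathcal P_{\nu-1}(F)$. They are then independent in every higher degree, as one sees by multiplying by a form that vanishes at none of the nodes.

*Step 1: the rank.* For $\mathbf u\in\mathcal U^3$ and a trilinear form $\Theta$, define a bilinear form in triples $\mathbf v,\mathbf w$ by
$$
\Omega_{\mathbf u}(\Theta)(\mathbf v,\mathbf w)=\sum_{\pi\in\mathfrak S_3}\operatorname{sgn}(\pi)\,\Theta(u_{\pi(1)},v_{\pi(2)},w_{\pi(3)}).
$$
For $\Theta=a\otimes b\otimes c$ this equals $\det[a(\mathbf u),b(\mathbf v),c(\mathbf w)]$, which has rank at most $2$.

The first rule in (3) writes $T$ as a sum of $d$ nodal terms, with free families in the second and third modes. The form $\det[\mathbf u(t),\cdot,\cdot]$ is nondegenerate on $\mathbb R^3/\mathbb R\mathbf u(t)$ when $\mathbf u(t)\ne0$. Lemma 6 therefore gives
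$$
\operatorname{rank}\Omega_{\mathbf u}(T)=2d\quad\text{for generic }\mathbf u.\tag{6}
$$
Hence $T$ and $A^\circ$ have rank $d$.

*Step 2: the terms of an arbitrary decomposition.* Take a decomposition of $A^\circ$ of length $d+\Delta$. Its Jacobian rank cannot increase when terms are deleted. Nor can it increase when a linear map is applied to all factors in one mode: invertible maps preserve this rank, and every linear map is a limit of invertible ones. We may therefore project onto the coordinate spaces supporting $A^\circ$ and write
$$
T=\sum_{r\le d+\Delta}a_r\otimes b_r\otimes c_r.
$$

Fix a basis of $\mathcal U$ all of whose triples satisfy (6). For such a triple, let
$$
\mathcal N=\{\mathbf v:\ a_r(\mathbf u)\times b_r(\mathbf v)=0\text{ for all }r\}.
$$
This space has codimension at most $2(d+\Delta)$ and lies in the left kernel of $\Omega_{\mathbf u}(T)$. By (6), it has codimension at most $2\Delta$ in that kernel.

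Put $k=m-1-2q\ge2q-1$. For $z\in\mathcal P_k(\mathbb R^J)$, the expression $T(u,\tilde uz,w)$ is symmetric in $u$ and $\tilde u$, so $\mathbf uz$ belongs to the left kernel. The $z$ with $\mathbf uz\in\mathcal N$ thus form a subspace of codimension at most $2\Delta$. By imposing its equations on each monomial, we see that it contains $\mathcal P_k(F)$ for some $F$ of codimension at most $2(k+1)\Delta$.

Intersect these spaces $F$ over all triples, and repeat the argument in the third mode. We obtain one $F$ of codimension $O(\Delta)$ such that
$$
a_r(u)\,b_r(\tilde uz)=a_r(\tilde u)\,b_r(uz)\qquad(u,\tilde u\in\mathcal U,\ z\in\mathcal P_k(F)),
$$
together with the corresponding identity for $c_r$ and $z\in\mathcal P_{k+1}(F)$.

Restrict all terms to $\mathcal U\times\mathcal P_{m-1}(F)\times\mathcal P_m(F)$, and delete those that become zero. By these identities and Lemma 5(a), the functionals $b_r$ and $c_r$ annihilate all multiples of $\gcd(\ker a_r)$. By Lemma 5(b), each remaining term is of one of two kinds:

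- *regular*: a nodal term whose node is not among $s_1,\dots,s_q$;
- *special*: $a_r$ is proportional to $a_0$, and $b_r,c_r$ depend only on the values at $s_1,\dots,s_q$.

*Step 3: most terms are regular.* The special terms sum to
$$
a_0(u)\sum_{i,l\le q}Y_{il}\big(v(s_i),w(s_l)\big)
$$
for some bilinear forms $Y_{il}$ on $F$. Both $T$ and the nodal terms satisfy $\Theta(u,xv,yw)=\Theta(u,yv,xw)$. Therefore
$$
\sum_{i,l}(s_i-s_l)\,Y_{il}\big(v(s_i),w(s_l)\big)=0\qquad(v\in\mathcal P_{m-2}(F),\ w\in\mathcal P_{m-1}(F)).
$$
Interpolation gives $Y_{il}=0$ for $i\ne l$. It follows that $\sum_i\operatorname{rank}Y_{ii}$ is at most the number of special terms. So their sum can be rewritten with no more nodal terms, with nodes among $s_1,\dots,s_q$. The regular terms are unchanged.

The restricted $T$ is now a sum of at most $d+\Delta$ nodal terms $(t_r,\beta_r,\gamma_r)$. Lemma 5 gives $\mathcal U\mathcal P_{m-1}\mathcal P_m=\mathcal P_{2\nu-1}$. Hence, for $\ell\in\mathcal P_1$ and $v,w\in\mathcal P_{\nu-1}(F)$,
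$$
\sum_iL_i(\ell v_iw_i)=\sum_r\ell(t_r)\,\beta_r(v(t_r))\,\gamma_r(w(t_r)).\tag{7}
$$

Let $\ell\ne0$ vanish at $t$. Put $\iota(t)=1$ if $t$ is one of the original nodes $t_{ir}$, and $\iota(t)=0$ otherwise. By (3), the left side of (7) has rank $d-\iota(t)$ on $\mathcal P_{\nu-1}(\mathbb R^J)$. Restriction to $F$ lowers this by $O(\Delta)$. Terms with node $t$ disappear from the right side, so
$$
\#\{r:t_r=t\}\le\iota(t)+O(\Delta).\tag{8}
$$

In particular, only $O(\Delta)$ terms have nodes among $s_1,\dots,s_q$. When $\iota(t)=0$, the regular terms in (7) therefore sum to a form of rank at least $d-O(\Delta)$. Among the regular terms, take a maximal free subset for the $\beta_r$ and one for the $\gamma_r$, and let $R$ be their intersection. Both families are free on $R$, and
$$
d-O(\Delta)\le|R|\le d.\tag{9}
$$

If $J=1$ and $\Delta=0$, then (8) and (9) force the nodes to be exactly the $t_{1r}$, and interpolation determines the weights. Moreover, in a shortest decomposition the products of the factors outside any one mode are independent, by the argument for (5). So all factors already lay in the supporting coordinate spaces. This proves uniqueness.

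*Step 4: the Jacobian rank.* Keep only the terms in $R$, written so that $a_r(u)=u(t_r)$. Let $\mathcal Z$ be the space of tuples $(\Theta_r)_{r\in R}$ with $\sum_r\Theta_r=0$, where $\Theta_r$ is tangent to the rank-one manifold at the $r$-th term. The Jacobian rank is $|R|S-\dim\mathcal Z$.

Products of any two of $\mathcal U,\mathcal P_{m-1},\mathcal P_m$ give all forms of some degree at least $\nu-1$. By freeness, the products of the factors outside any one mode are therefore independent over $R$. Projecting that mode away from its supporting space shows that, for an element of $\mathcal Z$, all variations of the factors lie in the supporting spaces. Thus
$$
\Theta_r=\dot a_r\otimes b_r\otimes c_r+a_r\otimes\dot b_r\otimes c_r+a_r\otimes b_r\otimes\dot c_r
$$
on $\mathcal U\times\mathcal P_{m-1}(F)\times\mathcal P_m(F)$.

Apply $\Omega_{\mathbf u}$ to $\sum_r\Theta_r=0$, with $\mathbf v=\mathbf uz$ and $z\in\mathcal P_k(F)$. Since $b_r(\mathbf uz)=\beta_r(z(t_r))\,\mathbf u(t_r)$, we get
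$$
\sum_r\det\big[\mathbf u(t_r),\ \dot b_r(\mathbf uz)-\beta_r(z(t_r))\,\dot a_r(\mathbf u),\ c_r(\mathbf w)\big]=0\quad\text{for all }\mathbf w.
$$
By Lemma 6, the first two columns of each determinant are dependent for generic $\mathbf u$, and hence for all $\mathbf u$. Therefore
$$
\dot b_r(uz)=\beta_r(z(t_r))\,\dot a_r(u)\quad\text{whenever }u(t_r)=0.\tag{10}
$$

Dehomogenize in an affine coordinate $t$ in which all nodes are finite. This only rescales the evaluation functionals. A prime will denote differentiation in $t$.

Take $z$ vanishing at $t_r$ in (10). Since $k-1\ge2q-2$, Lemma 5 shows that $\dot b_r$ annihilates every element vanishing to second order at $t_r$. Thus
$$
\dot b_r(v)=\dot\beta_r(v(t_r))+\tilde\beta_r(v'(t_r))
$$
for some $\dot\beta_r,\tilde\beta_r\in F^*$. Some $u\in\ker a_r$ has $u'(t_r)\ne0$, by Lemma 5(b). Substituting into (10) therefore gives a number $\tau_r$ with
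$$
\tilde\beta_r=\tau_r\beta_r,\qquad \dot a_r(u)=\tau_ru'(t_r)\ \text{ on }\ker a_r.
$$
The same argument gives $\dot c_r(w)=\dot\gamma_r(w(t_r))+\tau_r\gamma_r(w'(t_r))$, with the same $\tau_r$.

Absorb the remaining multiple of $a_r$ in $\dot a_r$ into $\dot\beta_r$. By the product rule, $\sum_r\Theta_r=0$ becomes
$$
\sum_r\Big[(\dot\beta_r\otimes\gamma_r+\beta_r\otimes\dot\gamma_r)\,p(t_r)+\tau_r\,(\beta_r\otimes\gamma_r)\,p'(t_r)\Big]=0\qquad(\deg p\le2\nu-1).\tag{11}
$$

Define maps $\mathcal P_{\nu-1}(F)\to\mathbb R^R$ by
$$
(\mathsf Bv)_r=\beta_r(v(t_r)),\qquad(\dot{\mathsf B}v)_r=\dot\beta_r(v(t_r))+\tau_r\beta_r(v'(t_r)).
$$
Define $\mathsf C,\dot{\mathsf C}$ in the same way from $\gamma_r,\dot\gamma_r$. Put $\mathsf D=\operatorname{diag}(t_r)$ and $\dot{\mathsf D}=\operatorname{diag}(\tau_r)$. Apply (11) to $p=p_1p_2$ and $p=tp_1p_2$, where $\deg p_1,\deg p_2\le\nu-1$:
$$
\dot{\mathsf B}^\top\mathsf C+\mathsf B^\top\dot{\mathsf C}=0,\qquad
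\dot{\mathsf B}^\top\mathsf D\mathsf C+\mathsf B^\top\mathsf D\dot{\mathsf C}+\mathsf B^\top\dot{\mathsf D}\mathsf C=0.
$$
By freeness, $\mathsf B$ and $\mathsf C$ are surjective. The first equation shows that $\dot{\mathsf B}$ vanishes on $\ker\mathsf B$. Hence $\dot{\mathsf B}=G^\top\mathsf B$ for some matrix $G$, and then $\dot{\mathsf C}=-G\mathsf C$. The second equation becomes
$$
G\mathsf D-\mathsf DG+\dot{\mathsf D}=0.
$$
So every $\tau_r$ is zero, and $G_{rs}=0$ unless $t_r=t_s$.

The matrix $G$ determines $(\Theta_r)_r$ linearly, and a diagonal $G$ gives the zero tuple. By (8),
$$
\dim\mathcal Z\le\#\{(r,s):r\ne s,\ t_r=t_s\}\le|R|\cdot O(\Delta).
$$
Together with (9) and $d\le S$, this bounds the Jacobian rank below by $dS-C_0\Delta S$. Lemma 1(b) gives the first inequality in (4).

*Step 5: the longer decomposition.* The second rule in (3) gives $d+J$ nonzero terms. Of these, $Q=Jq$ have the same factors outside modes 2 and 3. Let $U_2,U_3\in\mathbb R^{Q\times M}$ collect their factors in these two modes. Both matrices have full row rank.

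Replacing $(U_2,U_3)$ by $(G^{-\top}U_2,GU_3)$, with $G\in GL_Q$, preserves the tensor. We may also rescale the other $K-2$ factors in each of these terms, and $K-1$ factors in each remaining term, always compensating in mode 2. All these parameters can be read off linearly from the factors outside mode 2. They therefore describe a submanifold of dimension
$$
Q^2+Q(K-2)+(d+J-Q)(K-1)=(d+J)(K-1)+Q(Q-1).
$$
Its codimension is $(d+J)S-Q(Q-1)$, and Lemma 1(a) completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2

**Theorem 1(i).** Let $A^*$ have rank $r\le d$. For $j<r$, Lemma 1(b) gives $\underline\rho_j=\infty$. For $j>r$, parts (a) and (c) give
$$
\underline\rho_j-\overline\rho_r\ge(M-r)(Kr+1)-rS=M-Kr^2+(K-2)r>0.
$$
By (2), $Z_j/Z_r\to0$ in probability for every $j\ne r$. ∎

**Theorem 1(ii).** For any $10\le d\le M$, take $J=1$, $q=\lfloor d/5\rfloor$ and $m=d-q$. By (2) and (4),
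$$
Z_d(A^\circ)/Z_{d+1}(A^\circ)\le n^{-g_d/2+o_p(1)}.\tag{12}
$$
The marginal likelihoods of smaller lengths decay faster than every power of $n$. If $d\ge5\sqrt{KM}+10$, then $q>\sqrt{KM}+1$, and hence $q(q-1)>KM\ge S$. ∎

**Theorem 2.** Take $q=80K$, $m=4q$ and $J=\lfloor M/(10q)\rfloor$. For $M\ge20q$, the rank $d=5qJ$ lies in $[M/4,M/2]$, and $S\le KM\le20KqJ$. Therefore
$$
Jq(Jq-1)\ge J^2q^2/2\ge2JS.
$$
By (4), we have $\overline\rho_{d+J}\le dS-JS$, whereas $\underline\rho_{d+\Delta}\ge dS-JS/2$ for $0\le\Delta\le J/(2C_0)$. Lengths below $d$ have infinite exponent. The claim follows from (2), with $c_K=1/(10qC_0)$. ∎

## Appendix D. Proof of Theorem 3

Write $Z(A^*)=\sum_j\pi_n(j)Z_j(A^*)$ and $\mathcal G(A^*)=-\mathrm E\log Z(A^*)$.

### D.1 The lower bound

Put $d_0=\lfloor d/2\rfloor$ and $\Gamma=\frac12\sum_{j=10}^{d_0-1}g_j$. Since $g_j\ge(j-9)^2/25-S$ and $d\ge100\sqrt{KM}$,
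$$
\Gamma\ge\frac{(d_0-10)^3}{150}-\frac{d_0S}2\ge\frac{d^3}{3000}\ge2d_0S.\tag{13}
$$
Let $\bar\pi_n=\max_{j\le d_0}\pi_n(j)$. By consistency, it is positive for large $n$.

*Step 1: consistency forces a cubic penalty.* For $10\le j<d_0$, consider the rank-$j$ tensor in (12). Consistency implies $\pi_n(j+1)Z_{j+1}\le\pi_n(j)Z_j$ with probability tending to one. The weights are deterministic, so $\pi_n(j+1)\le\pi_n(j)\,n^{-g_j/2+o(1)}$. Multiplying these inequalities gives
$$
\pi_n(d_0)\le\bar\pi_n\,n^{-\Gamma+o(1)}.\tag{14}
$$

*Step 2: longer decompositions cannot avoid the penalty.* Fix $j>d_0$ and a tensor $A_0$ of rank $d_0$. Under $\mu_j$, write $A_{\boldsymbol U}=A'+A''$, where $A'$ is the sum of the first $d_0$ terms. The two parts are independent.

As in Lemma 1(a), we have $P(\|A'-A_0\|_2\le\delta/2)\ge c\delta^{d_0S}$. Lemma 3, applied conditionally on $A'$, gives $P(\|A''\|_2\le\delta/2)\ge\mu_j(0,\delta/2)$. A further application of Lemma 3 yields
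$$
\mu_j(A_0,\delta)\ge c'\delta^{d_0S}\mu_j(0,\delta).
$$

Consistency at $A_0$ implies $\pi_n(j)Z_j(A_0)\le\pi_n(d_0)Z_{d_0}(A_0)\le\pi_n(d_0)e^\chi$ with probability tending to one. Since $\chi$ is bounded in probability, the lower bound in (1) gives
$$
\pi_n(j)\,\mu_j(0,n^{-1/2})\le C\,\pi_n(d_0)\,n^{d_0S/2}.
$$
Now combine Lemma 3, the upper bound in (1), and (14). Uniformly over all true tensors $A^*$,
$$
\pi_n(j)Z_j(A^*)\le e^\chi\,\bar\pi_n\,n^{-\Gamma+d_0S/2+o(1)}\qquad(j>d_0).\tag{15}
$$

*Step 3: two nearby tensors with different marginal likelihoods.* Let
$$
A_n=\lambda_n\sum_{i=1}^de_i^{\otimes K},\qquad d\lambda_n^2=\frac{16N\Gamma\log n}n.
$$
Then $n\|A_n\|_n^2\le32\Gamma\log n$. By the Eckart–Young theorem for the mode-1 unfolding, every tensor of rank at most $d_0$ has squared Frobenius distance at least $d\lambda_n^2/2$ from $A_n$. Hence (1) gives $Z_j(A_n)\le e^\chi n^{-\Gamma}$ for $j\le d_0$. Together with (15), this yields
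$$
\mathcal G(A_n)\ge-\log\bar\pi_n+(\Gamma-d_0S/2-o(1))\log n.
$$

At the origin, Lemma 3 gives $\mu_j(0,\delta)\ge c\delta^{jM}\ge c\delta^{d_0S}$ for $j\le d_0$ and $\delta\le1$. By (1),
$$
\mathcal G(0)\le-\log\bar\pi_n+(d_0S/2)\log n+O(1).
$$
Using (13), we conclude that
$$
\mathcal G(A_n)-\mathcal G(0)\ge(\Gamma/2-o(1))\log n.\tag{16}
$$

*Step 4: the posterior mean.* Hold the noise fixed, and let $\hat A_s$ be the posterior mean when the truth is $sA_n$. Differentiation gives
$$
-\frac{\mathrm d}{\mathrm ds}\log Z(sA_n)=\sum_i\epsilon_i\langle X_i,A_n\rangle-n\langle\hat A_s-sA_n,A_n\rangle_n.
$$
For large $n$, every $sA_n$ with $0\le s\le1$ belongs to the class defining $\mathcal R_n(d)$. Integrate over $s$, take expectations, and apply the Cauchy–Schwarz inequality:
$$
\mathcal G(A_n)-\mathcal G(0)\le n\|A_n\|_n\sqrt{\mathcal R_n(d)}\le\sqrt{32\Gamma\log n\cdot n\mathcal R_n(d)}.
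$$
By (16), we obtain $n\mathcal R_n(d)\ge(\Gamma/128-o(1))\log n$, and (13) proves (i). Jensen's inequality transfers the bound to the posterior-averaged loss. ∎

### D.2 The upper bound

Let $\pi_n(j)\propto n^{-Kj^3}$, and let $A^*$ have rank $r\le M$. Lengths below $r$ are negligible by Lemma 1(b). For $j>r$, Lemma 1 gives $\underline\rho_j\ge\overline\rho_r-Kr^2$, while $\pi_n(j)/\pi_n(r)\le n^{-3Kr^2}$. By (2), the posterior odds of $j$ against $r$ tend to zero. This proves consistency.

For the risk, we use $\sum_i\epsilon_i\langle X_i,B\rangle-\frac n4\|B\|_n^2\le\chi$ and Jensen's inequality:
$$
\frac n4\int\|A-A^*\|_n^2\,\Pi(\mathrm dA\mid D_n)\le\log\int e^{n\|A-A^*\|_n^2/4}\,\Pi(\mathrm dA\mid D_n)\le\chi-\log Z(A^*).
$$
After padding with zero rows, every tensor in the class has a length-$d$ decomposition in one fixed compact subset of $\mathbb R^{KMd}$. Hence $\mu_d(A^*,\delta)\ge c\delta^{KMd}$ uniformly over the class. Also $\pi_n(d)\ge n^{-Kd^3}$ for $n\ge2$. By (1),
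$$
\mathcal G(A^*)\le(Kd^3+KMd/2)\log n+O(1)
$$
uniformly. Taking expectations proves (ii) for the posterior-averaged loss, and hence for the posterior mean. ∎

## Appendix E. Auxiliary lemmas

**Lemma 2.** If $g:\mathbb R^p\to(0,\infty)$ is continuous and semialgebraic, then $g(x)\ge c(1+\|x\|)^{-C}$ for some $c,C>0$.

*Proof.* A continuous semialgebraic function on $\mathbb R^p$ has at most polynomial growth (Bochnak et al., 1998, Proposition 2.6.2). Apply this to $1/g$. ∎

**Lemma 3.** For any variance of the Gaussian factors, any $A$, and any $t\ge1$,
$$
\mu_j(A,t\delta)\le\mu_j(0,t\delta)\le t^{jM}\mu_j(0,\delta).
$$

*Proof.* Given $U^{(2)},\dots,U^{(K)}$, the tensor $A_{\boldsymbol U}$ is a linear image of the centered Gaussian vector $U^{(1)}\in\mathbb R^{jM}$. Translating a symmetric convex set cannot increase its centered Gaussian measure (Anderson, 1955). This gives the first inequality. The second follows by a change of variables, since the density $\varphi$ of $U^{(1)}$ satisfies $\varphi(tu)\le\varphi(u)$. ∎

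**Lemma 4.** Let $p$ be a polynomial in independent standard Gaussian variables, of degree at most one in each, with a coefficient of absolute value at least $\kappa$. For $0<\theta<1$,
$$
P(|p|\le\delta)\le C(\delta/\kappa)^\theta,
$$
where $C$ depends only on $\theta$ and the number of variables.

*Proof.* A standard Gaussian $g$ satisfies $\mathrm E|g+b|^{-\theta}\le C_\theta(1+|b|)^{-\theta}$. Hence $\mathrm E|ag+b|^{-\theta}\le C_\theta\max(|a|,|b|)^{-\theta}$. Integrate out one variable at a time, each time retaining the part that contains the given coefficient. This gives $\mathrm E|p|^{-\theta}\le C\kappa^{-\theta}$, and Markov's inequality applies. ∎

**Lemma 5.**

(a) Let $H\subset\mathcal P_\alpha$ be a subspace of dimension at least two, with greatest common divisor $h$. If $k\ge\alpha-\deg h-1$, then $H\mathcal P_k$ consists of all multiples of $h$ in $\mathcal P_{\alpha+k}$.

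(b) The space $\mathcal U$ has greatest common divisor $1$. For nonzero $a\in\mathcal U^*$, the divisor $\gcd(\ker a)$ is

- $f$, if $a$ is proportional to $a_0$;
- the linear form vanishing at $t$, if $a$ is proportional to evaluation at a point $t\notin\{s_1,\dots,s_q\}$;
- $1$, otherwise.

*Proof.* (a) The space $H/h$ has no common complex zero, so it contains two coprime forms $p_1,p_2$, of degree $b=\alpha-\deg h$. The map $(v_1,v_2)\mapsto p_1v_1+p_2v_2$ on $\mathcal P_k^2$ has a kernel of dimension $k-b+1$. Its image therefore has dimension $k+b+1=\dim\mathcal P_{k+b}$.

(b) The forms $y^{2q}$ and $x^qf$ are coprime, and $\ker a_0=f\mathcal P_q$. Any other hyperplane $\ker a$ contains a form $y^{2q}+fp$, which is coprime to $f$. It also contains $fH$ for a hyperplane $H\subset\mathcal P_q$. Thus $\gcd(\ker a)$ is coprime to $f$ and divides $\gcd(H)$. The latter has degree at most one, because $\dim H=q$. Finally, $\ker a$ has a common zero at $t$ exactly when $a$ is proportional to evaluation at $t$. ∎

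**Lemma 6.** Let $(t_r,\beta_r)_{r\in R}$ be free, and let $k\ge m-1$. For generic $\mathbf u\in\mathcal U^3$, every $\mathbf u(t_r)$ is nonzero and the map
$$
\mathcal P_k(F)^3\to\bigoplus_{r\in R}\mathbb R^3/\mathbb R\mathbf u(t_r),\qquad\mathbf v\mapsto\big(\beta_r(\mathbf v(t_r))\big)_r,
$$
is surjective.

*Proof.* The assertion says that $\mathbf v\mapsto(\mathbf u(t_r)\times\beta_r(\mathbf v(t_r)))_r$ has its largest possible rank, $2|R|$. This is a Zariski-open condition, so one example suffices. Take
$$
\sigma_1=(f,-y^q,0),\qquad\sigma_2=(0,x^q,-y^q),\qquad\mathbf u=\sigma_1\times\sigma_2=(y^{2q},y^qf,x^qf).
$$
The entries of $\mathbf u$ have no common zero. Hence inner products with $\sigma_1(t)$ and $\sigma_2(t)$ are coordinates on $\mathbb R^3/\mathbb R\mathbf u(t)$.

The map $\mathcal P_k^3\to\mathcal P_{k+q}^2$ given by $\mathbf v\mapsto(\sigma_1\cdot\mathbf v,\sigma_2\cdot\mathbf v)$ has kernel $\mathbf u\,\mathcal P_{k-2q}$. Its rank is $3(k+1)-(k-2q+1)=2(k+q+1)$, so it is surjective. It remains surjective after tensoring with $F$. Since $k+q\ge\nu-1$, freeness completes the proof. ∎
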